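# Monotone vector fields and the proximal point algorithm on complete Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone multivalued vector fields with full domain on a finite-dimensional complete Riemannian manifold, with no restriction on its curvature or topology. Maximality is shown to be equivalent to upper semicontinuity with closed convex values, and also to the solvability of every proximal step. For a maximal field we consider bounded proximal sequences whose parameters satisfy $\sum\lambda_n^{-2}=\infty$ and whose steps stay asymptotically below the conjugate radius. Either such a sequence converges to a singularity, or the broken geodesic through it accumulates on a bounded geodesic that is an orbit of the field. None of the three conditions on the sequence can be omitted. Applications are given to manifolds without conjugate or focal points, to strictly monotone fields and to convex minimization.

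*Mathematics Subject Classification* 47H05, 49J40, 53C22.

## 1. Introduction

Let $A$ be a monotone operator on a Hilbert space. The proximal point algorithm of Martinet [**14**] and Rockafellar [**17**] seeks a zero of $A$ by solving successively
$$0\in A(x_{n+1})+\lambda_n(x_{n+1}-x_n),\qquad \lambda_n>0.$$
Two questions arise: whether each step can be taken, and whether the iterates converge. Maximality of $A$ settles the first. If a zero exists, then Brézis and Lions [**4**] obtain weak convergence under the condition $\sum\lambda_n^{-2}=\infty$, and rotations of the plane show that this condition cannot be weakened.

Monotone vector fields on manifolds were introduced by Németh [**16**]. Li, López and Martín-Márquez [**11**, Theorem 3.7] proved that a monotone field with full domain on a Hadamard manifold is maximal exactly when it is upper semicontinuous with closed convex values. They deduced that the proximal point algorithm for such a field is well defined, and that it converges if a singularity exists and $\{\lambda_n\}$ is bounded [**11**, Corollary 4.8].

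Resolvents on Hadamard manifolds were studied further in [**12**]. Recent work has moved to CAT(0) spaces, where Chaipunya and Kohsaka [**6**] treat the algorithm and Chaipunya [**5**] treats the existence of resolvents. All of this relies on nonpositive curvature. The closest work beyond that setting is by Li and Yao [**13**], whose convergence results use an upper curvature bound and are confined to a region whose size depends on that bound. For minimization on general manifolds, see [**3**], which uses a Kurdyka–Łojasiewicz inequality.

Our aim is to remove the curvature hypothesis globally. Let $M$ be any complete Riemannian manifold and let $A$ be a monotone vector field with domain $M$. The algorithm takes the form
$$x_n=\exp_{x_{n+1}}(u_{n+1}/\lambda_n),\qquad u_{n+1}\in A(x_{n+1}).\tag{1.1}$$
On a Hadamard manifold this is the scheme of [**11**]. Section 2 collects the geometric tools. In Section 3 we extend the characterization of maximality to $M$, and we show that maximality is also equivalent to the solvability of (1.1) for every $x_n$ and $\lambda_n$ (Theorem 3.4).

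Section 4 contains the convergence theory, in which a new obstruction appears. If a geodesic is an orbit of $-A$, as the equator is for a rotation of the sphere, then the algorithm can follow it forever. We prove that this is the only obstruction for bounded sequences with $\sum\lambda_n^{-2}=\infty$ whose steps stay asymptotically below the conjugate radius (Theorem 4.7 and Corollary 4.9). The condition on the steps is automatic if $\lambda_n\to\infty$.

The usual proof, which compares the iterates with a singularity, is not available, because balls need not be convex. We compare them instead with the recurrent orbits of the flow of $-A$. These orbits fill a locally convex set on which the flow is generated by a Killing field $X$. A Moreau envelope of $\|X\|^2$ then decreases by a multiple of $\lambda_n^{-2}$ at each step, unless a limiting orbit has zero acceleration. Two ingredients are adapted from the literature: contraction semigroups act isometrically on their limit sets (Dafermos and Slemrod [**8**]), and limit sets of approximate trajectories are invariant (see [**2**]).

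Section 5 gives applications. In particular, [**11**, Corollary 4.8] holds on every simply connected complete manifold without focal points, and for bounded sequences it holds on every simply connected complete manifold without conjugate points. We end with examples showing that the hypotheses of Theorem 4.7 are needed.

## 2. Preliminaries

Throughout, $M$ is a connected complete Riemannian manifold of finite dimension $m$, with distance $\mathrm d$. Standard facts can be found in [**18**]. Geodesics are not assumed to be minimal. For nearby points $x$ and $y$, we write $\exp_x^{-1}y$ for the initial velocity of the minimal geodesic $[0,1]\to M$ from $x$ to $y$.

The *conjugate radius* $\operatorname{conj}(x)\in(0,\infty]$ is the supremum of the radii of the balls about $0\in T_xM$ on which $\exp_x$ is nonsingular. A geodesic segment that starts at $x$ and is shorter than $\operatorname{conj}(x)$ contains no pair of conjugate points.

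The function $\Phi(x,y)=\frac12\mathrm d^2(x,y)$ is smooth near the diagonal. Its partial gradients are $-\exp_x^{-1}y$ and $-\exp_y^{-1}x$.

**Lemma 2.1.** *For each compact set $C\subseteq M$ there are $r_0,C_0>0$ such that, if $x\in C$ and $\mathrm d(x,y)\le r_0$, then $\Phi$ is smooth near $(x,y)$ and*
$$\operatorname{Hess}\Phi\big((u,v),(u,v)\big)\ge -C_0\,\mathrm d^2(x,y)\,(\|u\|^2+\|v\|^2)\qquad\forall u\in T_xM,\ v\in T_yM.$$

*Proof.* Let $c:[0,1]\to M$ be the minimal geodesic from $x$ to $y$, and let $J$ be the Jacobi field along $c$ with end values $u$ and $v$. By the second variation formula, the left-hand side equals $\int_0^1(\|J'\|^2-\langle R(J,c')c',J\rangle)\,dt$. If $r_0$ is small, then $\|J\|\le2(\|u\|+\|v\|)$ and the curvature along $c$ is uniformly bounded. Since $\|c'\|=\mathrm d(x,y)$, the estimate follows. □

A closed set $N\subseteq M$ is *locally convex* if each of its points has a neighbourhood in which any two points of $N$ are joined by a minimal geodesic lying in $N$. We need the following result of Cheeger and Gromoll [**7**, Lemma 1.5 and Theorem 1.6].

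**Proposition 2.2.** *A closed connected locally convex set $N$ is a topological manifold, possibly with boundary. Its interior $N^\circ$ is a smooth connected totally geodesic submanifold of $M$ and is dense in $N$. Each point of $N$ has a neighbourhood in which any two points of $N^\circ$ are joined by a minimal geodesic lying in $N^\circ$.*

**Lemma 2.3.** *Let $N$ be closed, connected and locally convex, and let $\{S_t\}_{t\in\mathbb R}$ be a continuous group of isometries of $(N,\mathrm d)$. Then the orbits are $C^2$ curves. Denote by $X(y)$ and $a(y)$ the velocity and the covariant acceleration of $t\mapsto S_ty$ at $t=0$, and put $F=\|X\|^2$.*

(i) *The fields $X$ and $a$ are continuous on $N$, and $F$ is locally Lipschitz. The functions $F$ and $\|a\|$ are constant on orbits.*

(ii) *For each $y\in N$ there are points $y_\tau\in N$ such that, as $\tau\to0$,*
$$\exp_y^{-1}y_\tau=\tfrac12\tau^2a(y)+o(\tau^2),\qquad F(y_\tau)=F(y)-\tau^2\|a(y)\|^2+o(\tau^2).$$

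*Proof.* By invariance of domain, each $S_t$ preserves $N^\circ$. By the theorems of Myers and Steenrod [**15**], the distance-preserving bijections of a connected Riemannian manifold are smooth and form a Lie group acting smoothly. Hence the group is generated on $N^\circ$ by a Killing field $X$. With $Z=\nabla X$ and the usual sign convention, on $N^\circ$ we have
$$\nabla_wX=Zw,\qquad \nabla_wZ=R(w,X),\qquad a=ZX=-\tfrac12\operatorname{grad}F.$$
Here $R$ is the restriction of the curvature tensor of $M$, because $N^\circ$ is totally geodesic.

Fix $p\in N$. The first two identities form a linear system with bounded coefficients along the short geodesics in $N^\circ$ near $p$. Thus $X$ and $Z$ are bounded near $p$, and so are $\nabla X$, $\nabla a$ and $\operatorname{Hess}F$. Therefore $X$ and $a$ extend continuously to $N$. By density, for $y,y'\in N$ near $p$,
$$\big|F(y')-F(y)+2\langle a(y),\exp_y^{-1}y'\rangle\big|\le C\,\mathrm d^2(y,y').\tag{2.1}$$
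Every orbit is a uniform limit of orbits in $N^\circ$. The equations $y'=X(y)$ and $\nabla_{y'}y'=a(y)$, written in integral form in a chart, pass to the limit. So does the invariance of $F$ and $\|a\|$. This proves that the orbits are $C^2$ and that (i) holds.

For (ii), let $y_\tau\in N$ be the midpoint of $S_{-\tau}y$ and $S_\tau y$. In normal coordinates at $y$,
$$S_{\pm\tau}y=\pm\tau X(y)+\tfrac12\tau^2a(y)+o(\tau^2).$$
The Christoffel symbols are $O(\tau)$ between these two points, so $y_\tau$ differs from their arithmetic mean by $O(\tau^3)$. This gives the first expansion, and the second follows from (2.1). □

## 3. Monotone vector fields on Riemannian manifolds

A multivalued vector field $A$ assigns to each $x\in M$ a set $A(x)\subseteq T_xM$. Its domain is $\mathcal D(A)=\{x:A(x)\ne\emptyset\}$ and its graph is $G(A)=\{(x,u):u\in A(x)\}$. A point $x$ with $0\in A(x)$ is a *singularity* of $A$.

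**Definition 3.1.** The vector field $A$ is

(i) *monotone* if, for every geodesic $\gamma:[0,1]\to M$,
$$\langle u,\gamma'(0)\rangle\le\langle v,\gamma'(1)\rangle\qquad\forall u\in A(\gamma(0)),\ v\in A(\gamma(1));\tag{3.1}$$

(ii) *strictly monotone* if (3.1) is strict for nonconstant $\gamma$, and *strongly monotone* if the two sides differ by at least $\rho\|\gamma'\|^2$ for a fixed $\rho>0$;

(iii) *maximal monotone* if it is monotone and has no proper monotone extension;

(iv) *upper semicontinuous* if, for each $x$ and each open set $V\supseteq A(x)$ in $T_xM$, parallel transport along the minimal geodesic carries $A(y)$ into $V$ for all $y$ near $x$.

**Remark 3.2.** If $\mathcal D(A)=M$, then subdivision shows that (3.1) only needs to be checked on short geodesics. In the same way, if $A$ is monotone with $\mathcal D(A)=M$, then $G(A)\cup\{(x,u)\}$ is the graph of a monotone field as soon as
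$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\qquad\text{for all $y$ near $x$ and all }v\in A(y).\tag{3.2}$$
For fields with full domain on a Hadamard manifold, these notions agree with those of [**11**].

**Lemma 3.3.** *Let $A$ be monotone with $\mathcal D(A)=M$.*

(i) *The field $A$ is locally bounded.*

(ii) *If $u\in A(x)$, $c(s)=\exp_x(su)$, $h>0$ and $v\in A(c(h))$, then $\|v-c'(h)\|^2\le\|v\|^2-\|u\|^2$.*

*Proof.* (i) Let $e_1,\dots,e_m$ be an orthonormal basis of $T_{x_0}M$ and let $\varepsilon>0$ be small. Denote the $2m$ points $\exp_{x_0}(\pm\varepsilon e_i)$ by $y_j$, and choose $v_j\in A(y_j)$. For $x$ near $x_0$ and $u\in A(x)$,
$$\frac{\varepsilon}{2\sqrt m}\|u\|\le\max_j\langle u,\exp_x^{-1}y_j\rangle\le2\varepsilon\max_j\|v_j\|,$$
where the second inequality follows from monotonicity.

(ii) By (3.1), $\|u\|^2\le\langle v,c'(h)\rangle$. Since $\|c'(h)\|=\|u\|$, expanding the square gives the assertion. □

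The equivalence of (i) and (ii) below follows by localizing the argument of [**11**]. The map $T$ in the proof is a variant of the map (3.5) of that paper.

**Theorem 3.4.** *Let $A$ be a monotone vector field on a complete Riemannian manifold $M$, with $\mathcal D(A)=M$. The following statements are equivalent.*

(i) *The field $A$ is maximal monotone.*

(ii) *The field $A$ is upper semicontinuous and has closed convex values.*

(iii) *For every $z\in M$ and $\lambda>0$ there exists $(x,u)\in G(A)$ with $\exp_x(u/\lambda)=z$.*

*When they hold, $G(A)$ is closed in $TM$.*

*Proof.* (i) ⇒ (ii): By Remark 3.2, $A(x)$ is the set of all $u$ satisfying (3.2). This condition is convex in $u$ and passes to limits of points of $G(A)$. Hence the values are convex and $G(A)$ is closed. Together with Lemma 3.3(i), this gives upper semicontinuity.

(ii) ⇒ (iii): Put $h=1/\lambda$. For $w\in T_zM$, let $\gamma_w(t)=\exp_z(tw)$, and let $T(w)\subseteq T_zM$ be the parallel transport of $A(\gamma_w(1))$ backwards along $\gamma_w$. Then $T$ is upper semicontinuous on $T_zM$, with nonempty compact convex values. Fix $v\in A(z)$ and $r>h\|v\|$. Monotonicity along $\gamma_w$ gives
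$$\langle\tau,w\rangle\ge\|w\|^2+h\langle v,w\rangle>0\qquad\text{if }\|w\|=r\text{ and }\tau\in w+hT(w).\tag{3.3}$$
Let $B$ be the closed ball of radius $r$ in $T_zM$, and let $B'$ be a closed ball containing $w+hT(w)$ for all $w\in B$. Kakutani's theorem gives a fixed point $(w,\tau)\in B\times B'$ of the map
$$(w,\tau)\longmapsto\Big(\operatorname*{argmin}_{w'\in B}\langle\tau,w'\rangle\Big)\times\big(w+hT(w)\big).$$
If $\tau\ne0$, then $\|w\|=r$ and $\langle\tau,w\rangle<0$, contrary to (3.3). Hence $-w/h\in T(w)$. This means that $u=-\gamma_w'(1)/h$ belongs to $A(x)$, where $x=\gamma_w(1)$. Clearly $\exp_x(hu)=z$.

(iii) ⇒ (i): Let $(x,u)$ belong to the graph of a monotone extension of $A$. For small $h>0$, put $z=\exp_x(hu)$ and choose $(x',u')\in G(A)$ with $\exp_{x'}(hu')=z$. By Lemma 3.3, $\|u'\|$ is bounded independently of $h$. Thus the function
$$g(s)=\Phi\big(\exp_x(su),\exp_{x'}(su')\big),\qquad 0\le s\le h,$$
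is smooth for small $h$. By Lemma 2.1, $g''\ge-Cg$ with $C$ independent of $h$. Moreover $g(h)=0$, and $g'(0)\ge0$ by monotonicity.

Suppose that $g$ has a positive maximum $g(s_0)$. Then $s_0<h$ and $g'(s_0)\ge0$, so $g(h)\ge g(s_0)(1-Ch^2/2)$. This is impossible for small $h$. Hence $g\equiv0$, and $(x,u)=(x',u')\in G(A)$. □

## 4. Proximal point algorithm for monotone vector fields

In this section $A$ is maximal monotone and $\mathcal D(A)=M$. Let $x_0\in M$, $u_0\in A(x_0)$ and $\lambda_n>0$. By Theorem 3.4 there are sequences satisfying (1.1). They need not be unique, and we call any of them a *proximal sequence*. Put
$$h_n=1/\lambda_n,\qquad t_n=h_0+\dots+h_{n-1},\qquad s_n=h_n\|u_{n+1}\|.$$
The $n$th *step* is the geodesic $c_n(s)=\exp_{x_{n+1}}(su_{n+1})$, $0\le s\le h_n$. It runs from $x_{n+1}$ to $x_n$ and has length $s_n$. The broken geodesic through the iterates is
$$\xi(t)=c_n(t_{n+1}-t),\qquad t_n\le t\le t_{n+1}.$$
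When $t_n\to\infty$, we denote by $L$ the set of all limits of sequences $\xi(\tau_k)$ with $\tau_k\to\infty$.

By Lemma 3.3(ii), $\|u_n\|$ decreases to some limit $\ell\ge0$, and
$$\|u_n-c_n'(h_n)\|^2\le\|u_n\|^2-\|u_{n+1}\|^2\longrightarrow0.\tag{4.1}$$
Our condition on the steps is
$$\limsup_{n\to\infty}s_n<\operatorname{conj}(x)\qquad\text{for every cluster point $x$ of }\{x_n\}.\tag{4.2}$$
Since $s_n\le\|u_0\|/\lambda_n$, it holds if $\lambda_n\to\infty$. It also holds if the sectional curvature is at most $\kappa>0$ and $\inf\lambda_n>\sqrt\kappa\,\|u_0\|/\pi$.

**Definition 4.1.** A *geodesic orbit* of $A$ is a nonconstant geodesic $\gamma:\mathbb R\to M$ such that $-\gamma'(t)\in A(\gamma(t))$ for all $t$.

**Lemma 4.2.** *Assume (4.2). If a cluster point $p$ of $\{x_n\}$ is a singularity of $A$, then $x_n\to p$. In particular, if $\ell=0$ and a cluster point exists, then $\{x_n\}$ converges to a singularity.*

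*Proof.* Choose $r>0$ such that $\Phi(\cdot,p)$ is smooth and convex on the ball of radius $2r$ about $p$. We claim that there is $\varepsilon\in(0,r)$ such that, for large $n$, the inequality $\mathrm d(x_n,p)<\varepsilon$ implies $s_n<r$.

Otherwise $x_{n_k}\to p$ and $s_{n_k}\ge r$ along a subsequence. By (4.2), we may assume that the vectors $w_k=h_{n_k}u_{n_k+1}$ converge to some $w\in T_xM$ with $r\le\|w\|<\operatorname{conj}(x)$. Then $\exp_xw=p$, and the map $(x,w)\mapsto(x,\exp_xw)$ is a local diffeomorphism at this point. Hence there are $\tilde w_k\in T_{x_{n_k+1}}M$ with $\tilde w_k\to w$ and $\exp_{x_{n_k+1}}\tilde w_k=p$. Since $0\in A(p)$, monotonicity gives $\langle w_k,\tilde w_k\rangle\le0$. In the limit $w=0$, a contradiction.

For $n$ as in the claim, the function $\Phi(c_n(\cdot),p)$ is convex. Its derivative at $0$ is $-\langle u_{n+1},\exp^{-1}_{x_{n+1}}p\rangle\ge0$. Thus $\mathrm d(x_{n+1},p)\le\mathrm d(x_n,p)$. By induction, $\mathrm d(x_n,p)$ is eventually nonincreasing, and so it tends to $0$. The last assertion holds because $G(A)$ is closed. □

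The next lemma replaces the convexity of the sets $A^{-1}(u)$ in a Hilbert space.

**Lemma 4.3.** *Let $c:[0,h]\to M$ be a geodesic containing no pair of conjugate points. If $c'(0)\in A(c(0))$ and $c'(h)\in A(c(h))$, then $c'(s)\in A(c(s))$ for all $s\in[0,h]$.*

*Proof.* Fix $s\in(0,h)$ and put $x=c(s)$. For $y$ near $x$, there are geodesics $\alpha_y:[0,s]\to M$ from $c(0)$ to $y$ and $\beta_y:[s,h]\to M$ from $y$ to $c(h)$. They depend smoothly on $y$ and reduce to pieces of $c$ when $y=x$. Monotonicity along $\alpha_y$ and $\beta_y$ gives
$$\langle v,\alpha_y'(s)-\beta_y'(s)\rangle\ge\langle c'(0),\alpha_y'(0)\rangle-\langle c'(h),\beta_y'(h)\rangle\qquad\forall v\in A(y).\tag{4.3}$$

For $w\in T_xM$, let $J$ be the broken Jacobi field along $c$ with $J(0)=0$, $J(s)=w$ and $J(h)=0$. Put $Qw=J'(s-)-J'(s+)$. The linear map $Q$ is invertible, because $c(0)$ and $c(h)$ are not conjugate.

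Take $y=\exp_x(\varepsilon w)$ in (4.3), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Since $A$ is locally bounded and has closed graph, we obtain some $v\in A(x)$ with
$$\langle v,Qw\rangle\ge\langle c'(0),J'(0)\rangle-\langle c'(h),J'(h)\rangle=\langle c'(s),Qw\rangle.$$
The equality holds because $\langle c',J'\rangle$ is constant on each of the two pieces. As $Qw$ ranges over $T_xM$, the vector $c'(s)$ cannot be strictly separated from the compact convex set $A(x)$. Hence $c'(s)\in A(x)$. □

**Lemma 4.4.** *Assume (4.2) and $\ell>0$. Let $n_k\to\infty$ be such that $\{x_{n_k}\}$ is bounded. After passing to a subsequence, $h_{n_k}\to h\in[0,\infty)$ and $(x_{n_k+1},u_{n_k+1})\to(x,u)$. The geodesic $c(s)=\exp_x(su)$ satisfies*
$$\|c'\|=\ell,\qquad u_{n_k}\to c'(h),\qquad c'(s)\in A(c(s))\quad\forall s\in[0,h].$$

*Proof.* By (4.2), the sequences $\{s_n\}$ and $h_n\le s_n/\ell$ are bounded, so the limits exist along a subsequence. By (4.1), $u_{n_k}\to c'(h)$. Since $G(A)$ is closed, the inclusion holds at $s=0$ and $s=h$. The length of $c$ is at most $\limsup s_n<\operatorname{conj}(x)$, so Lemma 4.3 applies. □

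We now turn to the flow of $-A$. A *trajectory* is a locally Lipschitz curve $y$ with $-y'(t)\in A(y(t))$ for almost all $t$.

**Proposition 4.5.** *Each $x\in M$ is the initial point of a unique trajectory $t\mapsto S_tx$, $t\ge0$, and the maps $S_t$ are nonexpansive. Suppose that $C\ne\emptyset$ is compact and $S_t(C)=C$ for all $t\ge0$. Then there is a closed connected locally convex set $N\supseteq C$ that each $S_t$ maps isometrically onto itself.*

*Proof.* Differential inclusions with an upper semicontinuous right-hand side and nonempty compact convex values have local solutions [**1**, Chapter 2]. We apply this in charts.

Let $y_1$ and $y_2$ be trajectories, and let $c:[0,b]\to M$ be a unit speed minimal geodesic from $y_1(t)$ to $y_2(t)$. For almost all $t$ with $b>0$, the first variation formula and (3.1) give
$$\frac{d}{dt}\mathrm d(y_1,y_2)\le\langle y_2',c'(b)\rangle-\langle y_1',c'(0)\rangle\le0.$$
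This proves uniqueness and nonexpansiveness. Comparing a trajectory with its time shifts shows that its speed stays bounded. By completeness, it is defined for all $t\ge0$.

Now let $C$ be as stated. Then all trajectories are bounded. Each limit set $\omega(x)$ of a trajectory is compact and satisfies $S_t(\omega(x))=\omega(x)$. By the Arzelà–Ascoli theorem, there are $\tau_k$ with $\sigma_k:=\tau_{k+1}-\tau_k\to\infty$ such that $S_{\tau_k}\to P$ and $S_{\sigma_k}\to E$ locally uniformly. Clearly $E\circ P=P$.

If a compact set is mapped onto itself by every $S_t$, then $P$ maps it onto itself, and so $E$ fixes it pointwise. This applies to $C$ and to each $\omega(x)$. Since $E(x)\in\omega(x)$, the map $E$ is a nonexpansive retraction onto
$$N=\bigcup_{x\in M}\omega(x)\supseteq C.$$
Thus $N$ is closed and connected, and $S_t(N)=N$. For $x,y\in N$,
$$\mathrm d(x,y)=\lim_k\mathrm d(S_{\sigma_k}x,S_{\sigma_k}y)\le\mathrm d(S_tx,S_ty)\le\mathrm d(x,y).$$
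Finally, if $x,y\in N$ are joined by a unique minimal geodesic, then the nonexpansive map $E$ fixes that geodesic pointwise. Hence $N$ is locally convex. □

**Lemma 4.6.** *Suppose that $\{x_n\}$ is bounded, $t_n\to\infty$, $\ell>0$ and (4.2) holds. Then $L$ is nonempty and compact, and $S_t(L)=L$ for all $t\ge0$.*

*Proof.* The pairs $(\xi(t),-\xi'(t))$ stay in a compact subset of $TM$. By Lemma 4.4, all their cluster points as $t\to\infty$ belong to $G(A)$. So their distance to $G(A)$ tends to $0$.

Let $\tau_k\to\infty$ and $\xi(\tau_k)\to x$, and fix $b>0$. Put $\xi_k(t)=\xi(\tau_k+t)$ and $y(t)=S_tx$ for $0\le t\le b$. As long as the two curves remain within a small fixed distance, we have almost everywhere
$$\frac d{dt}\Phi(\xi_k,y)=\langle-\xi_k',\exp_{\xi_k}^{-1}y\rangle+\langle-y',\exp_y^{-1}\xi_k\rangle\le\varepsilon_k,$$
where $\varepsilon_k\to0$. Indeed, the middle expression is uniformly continuous on compact sets, and it is nonpositive when $(\xi_k,-\xi_k')$ is replaced by a nearby point of $G(A)$.

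It follows that $\xi(\tau_k+b)\to S_bx$, and so $S_b(L)\subseteq L$. Applying the same conclusion to a convergent subsequence of $\{\xi(\tau_k-b)\}$ gives $x\in S_b(L)$. □

We can now prove the main result of the paper.

**Theorem 4.7.** *Let $M$ be a complete Riemannian manifold and let $A$ be maximal monotone with $\mathcal D(A)=M$. Let $\{x_n\}$ be a bounded proximal sequence satisfying (4.2) and*
$$\sum_{n=0}^\infty\lambda_n^{-2}=\infty.\tag{4.4}$$
*Then either $\{x_n\}$ converges to a singularity of $A$, or $L$ contains a bounded geodesic orbit of $A$.*

*Proof.* By Lemma 4.2, we may assume that $\ell>0$ and that no cluster point of $\{x_n\}$ is a singularity. Condition (4.4) implies $t_n\to\infty$. By Lemma 4.6 and Proposition 4.5, $L$ lies in a closed connected locally convex set $N$ on which the flow extends to a group of isometries. Let $X$, $a$ and $F$ be as in Lemma 2.3. Since $X$ is continuous and $G(A)$ is closed,
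$$-X(y)\in A(y)\qquad\forall y\in N.\tag{4.5}$$
It suffices to find $y\in L$ with $a(y)=0$ and $X(y)\ne0$. By Lemma 2.3(i), the orbit of such a point is a geodesic orbit, and it lies in the compact set $L$.

Suppose first that $\limsup h_n>0$. Lemma 4.4 gives a geodesic segment $c$ in $L$, of positive length and speed $\ell$, whose reverse is a trajectory. Any point of $c$ has the required properties.

Suppose now that $h_n\to0$. Then $L$ is the cluster set of $\{x_n\}$, so $X$ does not vanish on $L$, by (4.5). Assume, for a contradiction, that $a$ does not vanish on $L$ either. Choose $r,a_0>0$ such that $\|a\|\ge a_0$ on the compact invariant set
$$N_r=\{y\in N:\mathrm d(y,L)\le r\}.$$
Let $C_1\ge1$ be a Lipschitz constant of $F$ on $N_r$. For a large constant $K$, to be fixed below, define
$$V(x)=\min_{y\in N}\big\{F(y)+K\,\mathrm d^2(x,y)\big\}\ge0.$$
We shall show that
$$V(x_{n+1})\le V(x_n)-\tfrac12a_0^2h_n^2\qquad\text{for all large }n,\tag{4.6}$$
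which contradicts (4.4).

Let $y_n$ be a minimizer in the definition of $V(x_n)$. Put $d_n=\mathrm d(x_n,y_n)$ and $\delta_n=\mathrm d(x_n,L)$, so that $\delta_n\to0$. If $\bar x_n\in L$ is nearest to $x_n$, then
$$K(d_n^2-\delta_n^2)\le F(\bar x_n)-F(y_n).$$
The right-hand side is at most $\max_LF$. Hence, if $K$ is large, then $y_n\in N_r$ for all large $n$. The right-hand side is then at most $C_1(d_n+\delta_n)$, and therefore
$$d_n\le C_1/K+\delta_n.\tag{4.7}$$
In particular, $\mathrm d^2(x_n,\cdot)$ is smooth near $y_n$ when $K$ and then $n$ are large. Comparing $y_n$ with the points provided by Lemma 2.3(ii), we obtain
$$-\langle\exp_{y_n}^{-1}x_n,a(y_n)\rangle\ge\frac{\|a(y_n)\|^2}{K}\ge\frac{a_0^2}{K}.\tag{4.8}$$

For $0\le s\le h_n$, put
$$\beta(s)=S_{h_n-s}\,y_n,\qquad g(s)=\Phi(c_n(s),\beta(s)).$$
By (4.5), $\beta'(0)\in A(\beta(0))$. Since $c_n'(0)=u_{n+1}\in A(x_{n+1})$, monotonicity gives $g'(0)\ge0$.

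The speeds of $c_n$ and $\beta$ are bounded independently of $K$ and $n$. Thus (4.7) and $h_n\to0$ give $\mathrm d(c_n(s),\beta(s))\le2C_1/K$ for large $n$. The curve $c_n$ is a geodesic, while $\beta$ has acceleration $a(\beta)$. By Lemma 2.1,
$$g''(s)\ge-\frac{C_2}{K^2}-\langle\exp_{\beta(s)}^{-1}c_n(s),a(\beta(s))\rangle,$$
where $C_2$ does not depend on $K$ or $n$.

Fix $K$ large enough for the preceding estimates and such that $C_2/K\le a_0^2/4$. Since $h_n\to0$ and $a$ is uniformly continuous on $N_r$, the last inner product differs from its value at $s=h_n$ by $o(1)$, uniformly in $s$. By (4.8), we obtain $g''\ge a_0^2/(2K)$ on $[0,h_n]$ for all large $n$. Consequently
$$g(h_n)\ge g(0)+\frac{a_0^2h_n^2}{4K}.$$
As $F(\beta(0))=F(y_n)$, it follows that
$$V(x_{n+1})\le F(y_n)+2Kg(0)\le F(y_n)+2Kg(h_n)-\tfrac12a_0^2h_n^2=V(x_n)-\tfrac12a_0^2h_n^2.$$
This is (4.6). □

If a singularity exists and $\{\lambda_n\}$ is bounded, as assumed in [**11**, Corollary 4.8], then unbounded sequences can be included.

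**Theorem 4.8.** *Let $A$ be maximal monotone with $\mathcal D(A)=M$ and with a singularity. Let $\{x_n\}$ be a proximal sequence satisfying (4.2) and $\sup\lambda_n<\infty$. Then $\{x_n\}$ converges to a singularity, or $\mathrm d(x_0,x_n)\to\infty$, or $L$ contains a bounded geodesic orbit.*

*Proof.* Suppose that a subsequence $\{x_{n_k}\}$ converges. By Lemma 4.2, we may assume $\ell>0$. Apply Lemma 4.4 and a diagonal argument to the steps $c_{n_k+j}$, $j=0,1,\dots$. Each limit step has duration at least $1/\sup\lambda_n$. Consecutive limit steps have the same velocity at their common endpoint, namely $\lim_ku_{n_k+j}$.

The reversed limit steps therefore form a geodesic $\gamma:[0,\infty)\to L$ of speed $\ell$, with $-\gamma'\in A(\gamma)$. It is bounded, because the flow is nonexpansive and fixes a singularity. Any limit of shifts $\gamma(\tau_k+\cdot)$ with $\tau_k\to\infty$ is a bounded geodesic orbit in $L$. □

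**Corollary 4.9.** *For a maximal monotone field $A$ with $\mathcal D(A)=M$, the following statements are equivalent.*

(i) *Every bounded proximal sequence satisfying (4.2) and (4.4) converges to a singularity.*

(ii) *The field $A$ has no bounded geodesic orbit.*

*Proof.* Theorem 4.7 gives (ii) ⇒ (i). Conversely, let $\gamma$ be a bounded geodesic orbit and take $\lambda_n=\sqrt{n+1}$. Then $x_n=\gamma(t_n)$ and $u_n=-\gamma'(t_n)$ satisfy (1.1), (4.2) and (4.4). If $\{x_n\}$ converged, then so would $\gamma(t)$ as $t\to\infty$. This is impossible for a nonconstant geodesic. □

## 5. Applications

We continue to assume that $A$ is maximal monotone with $\mathcal D(A)=M$.

### 5.1. Manifolds without conjugate points

If $M$ has no bounded nonconstant complete geodesic, then Corollary 4.9(ii) holds for every $A$. This is the case for complete noncompact manifolds of positive sectional curvature, since they carry strictly convex functions [**9**].

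It is also the case for simply connected manifolds without conjugate points. On these, $\exp_x$ is a diffeomorphism for every $x$, so (1.1) can be written exactly as in [**11**]:
$$0\in A(x_{n+1})-\lambda_n\exp_{x_{n+1}}^{-1}x_n.$$
Recall that $M$ has *no focal points* if $\langle J,J'\rangle>0$ for $t>0$ whenever $J$ is a nonzero Jacobi field with $J(0)=0$. This class lies strictly between the manifolds of nonpositive curvature and those without conjugate points [**10**].

**Theorem 5.1.** *Let $M$ be simply connected and without conjugate points, and assume (4.4). Then every bounded proximal sequence converges to a singularity of $A$. If moreover $M$ has no focal points and $A$ has a singularity, then every proximal sequence converges to a singularity.*

*Proof.* All geodesics are minimal, so there is no bounded geodesic orbit. Also $s_n=\mathrm d(x_n,x_{n+1})$ and $\operatorname{conj}\equiv\infty$. Thus (4.2) holds for bounded sequences, and Theorem 4.7 applies.

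Suppose that $M$ has no focal points and $0\in A(p)$. Then $\Phi(\cdot,p)$ is convex on $M$. Its derivative along $c_n$ at $0$ is nonnegative by monotonicity. Hence $\mathrm d(x_{n+1},p)\le\mathrm d(x_n,p)$, and the sequence is bounded. □

We do not know whether the absence of focal points can be dropped from the second assertion.

### 5.2. Strictly monotone fields and convex minimization

For two classes of fields, condition (4.2) is automatic for bounded sequences on every complete manifold. Let $f:M\to\mathbb R$ be convex, and put
$$\partial f(x)=\{u\in T_xM: f(\exp_xw)\ge f(x)+\langle u,w\rangle\ \ \forall w\in T_xM\}.$$
The function $f$ is continuous and each $\partial f(x)$ is nonempty [**19**]. It follows from the definition that $\partial f$ is monotone, with convex values and closed graph. By Lemma 3.3 and Theorem 3.4, it is maximal monotone. Its singularities are the minimizers of $f$.

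**Theorem 5.2.** *Let $M$ be any complete Riemannian manifold.*

(i) *If $A$ is strictly monotone and (4.4) holds, then every bounded proximal sequence converges to the unique singularity of $A$. If $A$ is strongly monotone, then every proximal sequence is bounded.*

(ii) *If $A=\partial f$ and $\sum\lambda_n^{-1}=\infty$, then every bounded proximal sequence converges to a minimizer of $f$. If the set of minimizers is nonempty and bounded, then every proximal sequence is bounded.*

*Proof.* We first show in both cases that $s_n\to0$ for a bounded sequence. Suppose that $s_{n_k}\ge\delta>0$, where $\delta$ is less than the injectivity radius on the closure of $\{x_n\}$. Let $\gamma_k:[0,\delta]\to M$ be the initial piece of $c_{n_k}$, parametrized with unit speed. By monotonicity,
$$\|u_{n_k+1}\|\le\langle v,\gamma_k'(\delta/2)\rangle\le\|u_{n_k}\|\qquad\forall v\in A(\gamma_k(\delta/2)).$$
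Passing to a subsequence, we obtain a limit geodesic $\gamma$ and a vector $v\in A(\gamma(\delta/2))$ such that
$$\ell\gamma'(0)\in A(\gamma(0)),\qquad\langle v,\gamma'(\delta/2)\rangle=\ell.\tag{5.1}$$

(i) The relations (5.1) contradict strict monotonicity, so $s_n\to0$. Strict monotonicity also excludes geodesic orbits and a second singularity. Hence Theorem 4.7 applies. If $A$ is strongly monotone, then $\rho\,\mathrm d(x_0,x_n)\le\|u_0\|+\|u_n\|\le2\|u_0\|$.

(ii) We have $f(x_n)\ge f(x_{n+1})+h_n\|u_{n+1}\|^2$. Since $\sum h_n=\infty$, it follows that $\ell=0$ for a bounded sequence. By (5.1), both $\gamma(0)$ and $p=\gamma(\delta/2)$ then minimize $f$. Monotonicity gives $\langle\gamma_k'(0),\exp^{-1}_{\gamma_k(0)}p\rangle\le0$, and in the limit $\delta/2\le0$. This contradiction shows that $s_n\to0$, and Lemma 4.2 gives convergence.

Finally, suppose that $f$ has a minimizer and an unbounded sublevel set. A limit of minimal geodesics gives a ray from the minimizer on which $f$ is bounded above, and hence constant. Thus, if the set of minimizers is nonempty and bounded, then so are the nonempty sublevel sets. As $f(x_n)\le f(x_0)$, the sequence is bounded. □

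Part (i) also extends the existence theorem for strongly monotone fields [**11**, Theorem 4.3] to all complete manifolds.

### 5.3. Rotations and the necessity of the hypotheses

A Killing field satisfies (3.1) with equality, so it is maximal monotone by Theorem 3.4. Each of the following examples violates exactly one of the three conditions on the sequence in Theorem 4.7, and in each the conclusion fails.

**Example 5.3** (the parameters; cf. [**4**]). On $\mathbb R^2$, let $A(x)$ be the rotation of $x$ through a right angle. There is no geodesic orbit, and $\|x_{n+1}\|^2=\|x_n\|^2/(1+\lambda_n^{-2})$. If $x_0\ne0$ and (4.4) fails, then $\{x_n\}$ stays away from the only singularity.

**Example 5.4** (the steps). On the unit sphere, let $A$ generate the rotations about the polar axis. Its only geodesic orbit is the equator. Take a point $x$ that is neither a pole nor on the equator, and put $\lambda_n=\|A(x)\|/\pi$. Then $x,-x,x,-x,\dots$ is a proximal sequence, and $L$ is a great circle different from the equator. Here $s_n=\pi=\operatorname{conj}(x)$, so the strict inequality in (4.2) cannot be relaxed.

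**Example 5.5** (boundedness). Give $\mathbb R^2$ the complete metric $dr^2+\varphi(r)^2d\theta^2$, where $\varphi(r)=r$ near $0$, $\varphi>0$ on $(0,\infty)$, $\varphi'>0$ on $(0,1)$ and $\varphi'<0$ on $(1,\infty)$. The Killing field $A=\partial_\theta$ has norm $\varphi(r)$. Its only singularity is the origin, and its only geodesic orbit is the circle $r=1$.

Let $r_n$ be the radial coordinate of $x_n$. Take $r_0=3$ and $\lambda_n=\varphi(3)\sqrt{n+1}$. Then (4.2) and (4.4) hold, and $s_n\le1$. Since $\varphi(r_{n+1})\le\varphi(r_n)$, induction gives $r_{n+1}\ge r_n\ge3$. Neither alternative of Theorem 4.7 can occur, and therefore $r_n\to\infty$. Thus, on a general manifold, the existence of a singularity does not imply that proximal sequences are bounded.
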